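# Nexus Revisited: Same Expansion, Shorter Proof via the Law of Cosines

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nexus optimizer of Chen et al. [1] passes the displacement of $K$ normalized SGD steps to an outer optimizer. Their main theorem expands the mean displacement to second order, finds the gradient of the tasks' cosine similarity in the expansion, and bounds the remainder explicitly. Its proof derives a Lipschitz constant for the Jacobian of the normalized gradient and then tracks all pairs of inner steps. We give a proof that needs neither. The law of cosines controls the normalization, and averaging over tasks first leaves a single vector field to follow. The proof uses a gradient lower bound only at the iterates, and it lowers the remainder's numerator from $4L^2+\rho G_{\min}$ to $3L^2+\rho G_{\min}$. It also restores diagonal terms that the original derivation drops. As a companion result, we shorten the proof of the same paper's generalization bound and improve its dependence on the condition number from $\kappa^4$ to $\kappa^3$.

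## 1 Introduction

Gradient steps taken one after another on different tasks tend to align the gradients of those tasks [2]. Nexus [1] applies this effect to language model pretraining, with normalized inner steps so that alignment is measured by cosine similarity. The method rests on Theorem 3.2 of [1], "Nexus Maximizes Gradient Similarity", which gives a second-order formula for the expected update with an explicit cubic error.

This note asks: *how much analysis does that formula need?* The proof in [1, Appendix B.3] factors the Jacobian of the normalized gradient into a scalar, a projection and a Hessian. It bounds the size and the Lipschitz constant of each factor and combines the six estimates into a Taylor remainder. It then expands each sampled trajectory into a double sum, takes expectations pair by pair, and symmetrizes.

Two observations remove most of this work. First, comparing the directions of two vectors is a problem in plane geometry, and the law of cosines solves it from the two vectors alone. Second, each task is drawn independently of the current iterate, so the mean iterate is driven by the average $h$ of the normalized gradients. The total cosine similarity is $K^2\|h\|^2-K$, so the regularizer can be read off from $h$ as well.

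Our main result is Theorem 3.2. Its complete proof is in Appendices B.2 and B.3 and uses only elementary calculus. Section 2, which is independent of it, treats the generalization bound that motivates Nexus.

## 2 Closeness: A Smaller Bound on the Generalization Gap

### 2.1 Problem Formulation

There are $K$ task losses $\mathcal L_1,\dots,\mathcal L_K$ on $\mathbb R^d$, with average $\mathcal L_{\rm train}$. In this section only, these losses and a downstream loss $\mathcal L_{\mathcal T}$ are i.i.d. copies of a random loss $\mathcal L$.

Fix a local minimizer $\theta^*$ of $\mathbb E\mathcal L$ at which differentiation commutes with expectation, so that $\mathbb E\nabla\mathcal L(\theta^*)=0$. Let $\theta^*_{\mathcal L}$ be a measurably chosen local minimizer of $\mathcal L$ closest to $\theta^*$, and let $\hat\theta$ be a stationary point of $\mathcal L_{\rm train}$. Closeness is measured by
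$$\sigma^2=\mathbb E\|\theta^*_{\mathcal L}-\mathbb E\theta^*_{\mathcal L}\|^2 .$$
As in [1], the losses are $C^2$ along the segments below, and the expectations involved are finite.

### 2.2 Close Minimizers Generalize

**Theorem 2.1 (Closeness Bounds the Generalization Gap, Proof in Appendix B.1).** Let $0<\lambda\le\Lambda$ and $\kappa=\Lambda/\lambda$, and let $V$ be the span of all the vectors $\theta^*-\theta^*_{\mathcal L}$. Suppose that, for every task and almost every training sample:

- on $[\theta^*_{\mathcal L},\theta^*]$, we have $\|\nabla^2\mathcal L\|\le\Lambda$ and $u^\top\nabla^2\mathcal L\,u\ge\lambda\|u\|^2$ for all $u\in V$;
- on $[\theta^*,\hat\theta]$, the same two inequalities hold with $u=\hat\theta-\theta^*$.

Then
$$\mathbb E\big[\mathcal L_{\mathcal T}(\hat\theta)-\mathcal L_{\rm train}(\hat\theta)\big]\le\frac{\Lambda(\kappa+1)^3}{8K}\sigma^2=\frac{\Lambda\kappa(\kappa+1)}{2K}\Big(1+\frac{(\kappa-1)^2}{4\kappa}\Big)\sigma^2. \tag{1}$$

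This implies Theorem 2.2 of [1], whose bound has $4$ in place of $4\kappa$.

## 3 Nexus: The Second-Order Expansion via Plane Geometry

### 3.1 Two Vectors Suffice to Control Normalization

The following lemma is the only estimate on normalization that we need. It assumes nothing about a path joining the two vectors.

**Lemma 3.1 (Two-Point Normalization Bound, Proof in Appendix B.2).** Let $\|a\|,\|b\|\ge G>0$. Put $u=a/\|a\|$, $v=b/\|b\|$ and $P=I-uu^\top$. Then
$$\|v-u\|\le\frac{\|b-a\|}{G},\qquad \Big\|v-u-\frac{P(b-a)}{\|a\|}\Big\|\le\frac{\|b-a\|^2}{G^2}. \tag{2}$$

### 3.2 The Expected Update Contains the Similarity Gradient

Fix an outer iteration of Nexus, and condition on everything before it. Let $\theta$ be its starting point and write $h_i=\nabla\mathcal L_i/\|\nabla\mathcal L_i\|$. The inner loop draws $s_1,\dots,s_K$ independently and uniformly from $\{1,\dots,K\}$. With step size $\gamma>0$, it computes
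$$x_0=\theta,\qquad x_m=x_{m-1}-\gamma\,h_{s_m}(x_{m-1}),\qquad \hat g=\theta-x_K. \tag{3}$$
The outer optimizer receives the pseudo-gradient $\hat g$.

By the chain rule, the Jacobian of $h_i$ at $\theta$ is
$$J_i=\frac{P_i\,\nabla^2\mathcal L_i(\theta)}{\|\nabla\mathcal L_i(\theta)\|},\qquad P_i=I-h_i(\theta)h_i(\theta)^\top. \tag{4}$$
Following [1], define the total similarity and the asymmetry errors by
$$S=\sum_{i\ne j}\operatorname{CosSim}(\nabla\mathcal L_i,\nabla\mathcal L_j)=\sum_{i\neq j}h_i^\top h_j,\qquad \mathcal E_{{\rm sym},i,j}=(J_i-J_i^\top)\,h_j(\theta).$$

**Theorem 3.2 (Second-Order Expansion of Nexus, Proof in Appendix B.3).** Suppose that each $\mathcal L_i$ is $C^2$ and satisfies
$$\|\nabla^2\mathcal L_i(x)\|\le L,\qquad \|\nabla^2\mathcal L_i(x)-\nabla^2\mathcal L_i(y)\|\le\rho\|x-y\|$$
for all $x,y$. Suppose also that $\|\nabla\mathcal L_i(x_m)\|\ge G_{\min}>0$ almost surely, for all $i$ and $0\le m<K$. Then
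$$\mathbb E\hat g=\gamma\sum_{i=1}^K\frac{\nabla\mathcal L_i(\theta)}{\|\nabla\mathcal L_i(\theta)\|}-\gamma^2\frac{K-1}{4K}\Big(\nabla S(\theta)+2\sum_{i,j=1}^K\mathcal E_{{\rm sym},i,j}\Big)+\mathcal E_{\rm 2nd}, \tag{5}$$
where
$$\|\mathcal E_{\rm 2nd}\|\le\frac16\cdot\frac{3L^2+\rho G_{\min}}{G_{\min}^2}\,K^3\gamma^3. \tag{6}$$
Each $\mathcal E_{{\rm sym},i,j}$ is orthogonal to $\nabla\mathcal L_j(\theta)$. It vanishes if $\nabla\mathcal L_i(\theta)$ is an eigenvector of $\nabla^2\mathcal L_i(\theta)$, in particular a top eigenvector.

**The implicit objective.** Up to the two errors, (5) is the gradient at $\theta$ of
$$x\mapsto\gamma\sum_i w_i\,\mathcal L_i(x)-\gamma^2\frac{K-1}{4K}S(x), \tag{7}$$
with the weights $w_i=1/\|\nabla\mathcal L_i(\theta)\|$ held fixed. The objective $\mathcal J_{\rm 2nd}$ of [1] is (7) with $w_i=1$. When [1] says that Nexus minimizes $\mathcal J_{\rm 2nd}$, what it derives is this expansion, in which the loss gradients appear normalized. We prove the claim in the same sense.

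## 4 Discussions

### 4.1 What the Proof No Longer Needs

| Task | Proof in [1] | This proof |
|---|---|---|
| Linearize the normalized gradient | Three-factor decomposition of the Jacobian, six estimates, a product rule, then Taylor's theorem | The law of cosines |
| Follow the inner loop | A double sum over each sampled trajectory | One identity for the mean iterate |
| Find the regularizer | Expectations over pairs, then symmetrization | The gradient of one squared norm |
| Gradient lower bound | Assumed at all parameters | Assumed at the iterates |

**The gradient bound is needed only at the iterates.** The theorem in [1] states the bound at the iterates. Its proof uses the bound between them as well, and assumes it everywhere. No $L$-smooth loss that is bounded below satisfies this global assumption, since each gradient step of size $1/L$ would lower the loss by at least $G_{\min}^2/(2L)$. Lemma 3.1 allows the gradient to vanish between iterates, and Theorem 3.2 has no smallness condition on $\gamma$.

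### 4.2 Relation to the Original Statement

Theorem 3.2 makes the statement in [1] precise in three places. Appendix C gives an example for each, showing that the alternative reading is false.

**The asymmetry sum includes $i=j$.** The theorem in [1] leaves the range of $i,j$ in this term unspecified, and its appendix sums over $i\neq j$. Although $J_i^\top h_i(\theta)=0$, the vector $J_ih_i(\theta)$ need not vanish, so the diagonal must be kept. This does not affect the coefficient of $\nabla S$.

**The starting point counts as an iterate.** As in the proof in [1], we expand at the start of the inner loop. We impose the gradient bound at $x_0,\dots,x_{K-1}$, where steps $1,\dots,K$ evaluate their gradients. The printed statement indexes the points by $1,\dots,K$, but its proof also uses the bound at $x_0$.

**"Minimizes" refers to the expansion.** The hypotheses do not imply that the outer iterates decrease $\mathcal J_{\rm 2nd}$, even when the outer optimizer is plain SGD.

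## 5 Conclusion and Limitation

The Nexus expansion, with its explicit remainder, follows from the law of cosines and the motion of the mean iterate. This route is shorter than the original, assumes less than the original proof does, and gives a smaller constant.

**Limitations.** Like the analysis in [1], ours describes one outer step in expectation. The asymmetry term has the same order in $\gamma$ as the similarity term, and neither analysis shows that it is small in general. We do not claim that the constants in (1) and (6) are optimal.

## References

[1] H. Chen, H. Zhang, X. Li, Y. Dong, K. Shen, J. Zhu. Nexus: Same pretraining loss, better downstream generalization via common minima. arXiv:2604.09258, 2026.

[2] A. Nichol, J. Achiam, J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.

[3] Y. Shi, J. Seely, P. H. S. Torr, N. Siddharth, A. Hannun, N. Usunier, G. Synnaeve. Gradient matching for domain generalization. arXiv:2104.09937, 2021.

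[4] S. Lee, H. B. Lee, J. Lee, S. J. Hwang. Sequential Reptile: Inter-task gradient alignment for multilingual learning. arXiv:2110.02600, 2021.

[5] S. L. Smith, B. Dherin, D. G. T. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. arXiv:2101.12176, 2021.

[6] Y. Dandi, L. Barba, M. Jaggi. Implicit gradient alignment in distributed and federated learning. arXiv:2106.13897, 2021.

[7] H. Chen, Y. Zhang, Y. Dong, X. Yang, H. Su, J. Zhu. Rethinking model ensemble in transfer-based adversarial attacks. arXiv:2303.09105, 2023.

[8] C. F. Dunkl, K. S. Williams. A simple norm inequality. *American Mathematical Monthly* 71 (1964), 53–54.

[9] B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

## Appendix A Preliminaries

### A.1 Related Work

**Sequential Steps and Gradient Alignment.** The idea of inserting the first-order displacement into a linearized gradient comes from the analysis of Reptile [2], and we keep it. Fish [3] and Sequential Reptile [4] apply it across tasks, and [3] also writes the sum of pairwise inner products through a squared norm. Smith et al. [5] and Dandi et al. [6] compare SGD with the dynamics of the mean gradient, a precedent for our use of the mean direction. These works treat unnormalized steps, so they meet neither the normalization error nor the asymmetry term.

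**Normalized Inner Steps.** Chen et al. [7] use normalized sequential steps to promote cosine similarity in adversarial attacks. The closest work is [1], to which both theorems treated here are due. It contains the only earlier proof we know of the normalized expansion with an explicit remainder. The short checks of orthogonality and vanishing at the end of Appendix B.3 are theirs. So are the averaged Hessian and the bound on $\|\hat\theta-\theta^*\|$ in Appendix B.1.

**Classical Inequalities.** The form (8) of the law of cosines underlies the Dunkl–Williams inequality [8], and the first bound in (2) is well known. Our point is that the same identity gives the second bound, which replaces the analysis of the Jacobian's regularity. Appendix B.1 uses the classical contraction factor $(\kappa-1)/(\kappa+1)$ of gradient descent [9]. The resulting factor $(\kappa+1)^2/(4\kappa)$ is Kantorovich's constant.

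### A.2 Notations

Norms are Euclidean for vectors and spectral for matrices. Sums over $i\ne j$ run over ordered pairs, and $[x,y]$ is the segment from $x$ to $y$. Our $x_m$, $\lambda$, $\Lambda$ and $\hat\theta$ are written $\theta_{t,m}$, $\lambda_{\min}$, $\lambda_{\max}$ and $\theta^*_{\rm train}$ in [1].

## Appendix B Proofs of Main Theorems

### B.1 Proof of Theorem 2.1

**Step 1: One Contraction Bounds the Gradient Variance.** Put $z=\theta^*-\theta^*_{\mathcal L}\in V$ and $g=\nabla\mathcal L(\theta^*)$. Then $g=Hz$, where $H$ is the average Hessian on $[\theta^*_{\mathcal L},\theta^*]$. Let $\Pi$ be the orthogonal projection onto $V$. On $V$, the operator $\Pi H$ is symmetric with spectrum in $[\lambda,\Lambda]$, so
$$\Big\|z-\frac{2\,\Pi g}{\lambda+\Lambda}\Big\|\le r\|z\|,\qquad r=\frac{\kappa-1}{\kappa+1}.$$
Since $\mathbb Eg=0$, Jensen's inequality gives $\|\mathbb Ez\|^2\le r^2\,\mathbb E\|z\|^2$. Thus $\sigma^2=\mathbb E\|z\|^2-\|\mathbb Ez\|^2\ge(1-r^2)\,\mathbb E\|z\|^2$, and
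$$\mathbb E\|g\|^2\le\Lambda^2\,\mathbb E\|z\|^2\le\Lambda^2\frac{(\kappa+1)^2}{4\kappa}\sigma^2.$$

**Step 2: One Expansion Bounds the Gap.** Put $\delta=\hat\theta-\theta^*$ and $\bar g=\nabla\mathcal L_{\rm train}(\theta^*)$. Stationarity of $\hat\theta$ and the curvature bound give $\lambda\|\delta\|^2\le-\bar g^\top\delta$, so $\|\delta\|\le\|\bar g\|/\lambda$. The function $D=\mathcal L_{\mathcal T}-\mathcal L_{\rm train}$ has curvature at most $\Lambda-\lambda$ along $[\theta^*,\hat\theta]$. Hence
$$D(\hat\theta)-D(\theta^*)-\nabla\mathcal L_{\mathcal T}(\theta^*)^\top\delta\le-\bar g^\top\delta+\frac{\Lambda-\lambda}{2}\|\delta\|^2\le\frac{\kappa+1}{2\lambda}\|\bar g\|^2 .$$
Both subtracted terms on the left have mean zero, the second because $\mathcal L_{\mathcal T}$ is independent of $\delta$. Also $\mathbb E\|\bar g\|^2=\mathbb E\|g\|^2/K$. Taking expectations and applying Step 1 gives (1). $\square$

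### B.2 Proof of Lemma 3.1

Let $p=1-\|b\|/\|a\|$ and $q=\|v-u\|$, so that $u^\top v=1-q^2/2$. The law of cosines reads
$$\|b-a\|^2=\|a\|^2p^2+\|a\|\|b\|\,q^2\ \ge\ G^2(p^2+q^2). \tag{8}$$
This gives the first bound. Since $v-u=Pv-\tfrac12q^2u$ and $P(b-a)=\|b\|Pv$, we have
$$v-u-\frac{P(b-a)}{\|a\|}=p\,Pv-\tfrac12q^2u .$$
As $\|Pv\|=\|P(v-u)\|\le q$, this vector has norm at most $|p|q+q^2/2\le p^2+q^2$. Now (8) gives the second bound. $\square$

### B.3 Proof of Theorem 3.2

Write $G=G_{\min}$ and $\ell=L/G$, and set
$$h=\frac1K\sum_ih_i,\qquad J=\frac1K\sum_iJ_i .$$
Thus $J$ is the Jacobian of $h$ at $\theta$, and $\|J\|\le\ell$ by (4).

**Step 1: Linearizing the Mean Direction.** Let $0\le m<K$. Every step has length $\gamma$, so $\|x_m-\theta\|\le m\gamma$. For $a=\nabla\mathcal L_i(\theta)$ and $b=\nabla\mathcal L_i(x_m)$, integrating the Hessian along $[\theta,x_m]$ gives
$$\|b-a\|\le Lm\gamma,\qquad \|b-a-\nabla^2\mathcal L_i(\theta)(x_m-\theta)\|\le\tfrac12\rho\,m^2\gamma^2.$$
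Apply Lemma 3.1, use (4), and average over $i$:
$$\|h(x_m)-h(\theta)\|\le\ell m\gamma,\qquad \|h(x_m)-h(\theta)-J(x_m-\theta)\|\le\Big(\ell^2+\frac{\rho}{2G}\Big)m^2\gamma^2. \tag{9}$$

**Step 2: Following the Mean Iterate.** The index $s_{n+1}$ is uniform and independent of $x_n$, so (3) gives
$$\mathbb E[\theta-x_m]=\gamma\sum_{n=0}^{m-1}\mathbb E\,h(x_n)\qquad(0\le m\le K). \tag{10}$$
By the first bound in (9), this vector is within $\ell m^2\gamma^2/2$ of $m\gamma\,h(\theta)$. Taking expectations in the second bound, and using $\|J\|\le\ell$, we obtain
$$\big\|\mathbb E\,h(x_m)-h(\theta)+m\gamma\,Jh(\theta)\big\|\le\frac12\Big(3\ell^2+\frac\rho G\Big)m^2\gamma^2\qquad(0\le m<K).$$
Insert these estimates into the case $m=K$ of (10). Since $\sum_{m<K}m^2\le K^3/3$,
$$\Big\|\mathbb E\hat g-\gamma K\,h(\theta)+\gamma^2\frac{K(K-1)}2Jh(\theta)\Big\|\le\frac16\Big(3\ell^2+\frac\rho G\Big)K^3\gamma^3. \tag{11}$$

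**Step 3: Recognizing the Similarity Gradient.** The $h_i$ are unit vectors, so $S=K^2\|h\|^2-K$ and $\nabla S(\theta)=2K^2J^\top h(\theta)$. Therefore
$$2K^2Jh(\theta)=\nabla S(\theta)+2K^2(J-J^\top)h(\theta)=\nabla S(\theta)+2\sum_{i,j}\mathcal E_{{\rm sym},i,j}.$$
With this substitution, (11) is exactly (5) and (6).

Finally, $J_i-J_i^\top$ is antisymmetric, so $\mathcal E_{{\rm sym},i,j}\perp h_j(\theta)$. If $h_i(\theta)$ is an eigenvector of $\nabla^2\mathcal L_i(\theta)$, this Hessian commutes with $P_i$. Then $J_i$ is symmetric and $\mathcal E_{{\rm sym},i,j}=0$. $\square$

## Appendix C Additional Theoretical Results

These examples support Section 4.2. The proofs above do not use them.

### C.1 The Diagonal Terms Are Necessary

Take $K=2$ and $\mathcal L_1(x,y)=\mathcal L_2(x,y)=x+\sin y$. The hypotheses hold everywhere with $G_{\min}=L=\rho=1$, and $S$ is constant.

At $\theta=(0,\pi/4)$, the gradient is $(1,1/\sqrt2)$ and the Hessian maps it to $(0,-1/2)$. These vectors are not parallel, so $w=Jh(\theta)\neq0$. Since $J^\top h(\theta)=0$, all four asymmetry errors equal $w$, and the second-order term of (5) is $-\gamma^2w$. Summing only over $i\ne j$ gives $-\gamma^2w/2$. An $O(\gamma^3)$ remainder cannot absorb the difference.

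### C.2 The Bound at the Starting Point Is Necessary

Take $K=d=2$, $\theta=0$ and $\mathcal L_i(x)=-\frac12\|x-\varepsilon e_i\|^2$, where $e_1,e_2$ is the standard basis. Fix $\gamma$ and let $\varepsilon\downarrow0$.

The gradient norms at $x_1$ and $x_2$ tend to $\gamma$ and $2\gamma$, so they stay bounded below. The Hessians do not depend on $\varepsilon$. Both $\hat g$ and the first-order term have norm at most $2\gamma$, while $Jh(\theta)=-(1,1)/(4\varepsilon)$ is unbounded. Gradient bounds at $x_1,\dots,x_K$ alone therefore cannot control the remainder.

### C.3 The Unweighted Objective Can Increase

Take $d=1$ and $K=3$, with $\mathcal L_1(x)=\mathcal L_2(x)=x$ and $\mathcal L_3(x)=-3x$. The hypotheses hold everywhere, both errors vanish, and $\mathbb E\hat g=\gamma$. However, $\mathcal J_{\rm 2nd}(x)=-\gamma x+\text{const}$. Each outer step $\theta\mapsto\theta-\hat g$ thus raises $\mathcal J_{\rm 2nd}$ by $\gamma^2$ in expectation, so the weights in (7) cannot be omitted.
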